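# Divergence and Annealing Thresholds for Adam on Sparse Median Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gould and Tanaka derived a region of Adam's second-moment and momentum parameters $(\beta,\gamma)$ in which updates are bounded, and observed exponential growth outside it. They left open how stochastic gradients and learning rate annealing change this picture. We study both questions for Adam with $\epsilon=0$ and no weight decay on a convex model of rare features: median regression with bounded targets, in which each of $d$ coordinates independently receives a gradient with probability $p$.

At every constant learning rate, the loss tends to infinity almost surely if $\beta<\gamma^2(1-p)^{2+2/d}$. Under the opposite strict inequality, the iterates almost surely return to a fixed ball infinitely often. The case of equality remains open.

For $\beta<\gamma^2$ and a unique minimizer, we also classify all deterministic learning rate schedules. Some schedule gives almost sure convergence to the minimizer from every initialization if and only if $\beta\ge\gamma^2(1-p)^2$. Below this threshold, a small $\epsilon>0$ at a constant learning rate leaves a long-run loss that is an explicit power of $1/\epsilon$.

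## 1 Introduction

Adam (Kingma & Ba, 2015) divides a moving average of gradients, with decay $\gamma$, by the square root of a moving average of squared gradients, with decay $\beta$. Using a continuous-time model, Gould & Tanaka (2024) bounded this ratio in the region $\mathcal B_+=\{\gamma<2\beta/(1+\beta)\}$. In the opposite region $\mathcal B_-$, the largest update in their language model grew exponentially. In discrete time, their Cauchy–Schwarz argument gives the familiar condition $\beta>\gamma^2$, and the set $\{\beta<\gamma^2\}$ lies inside $\mathcal B_-$.

Unbounded updates need not ruin training. The optimizer might recover from each large step, or a decaying learning rate might suppress them. Gould and Tanaka tried exponential annealing, found it too strong, and left weaker schedules open. They also asked how stochasticity affects their bound.

We determine how far recovery and annealing can extend the stable region on a convex problem with sparse, bounded gradients. There are two main results.

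**Sec. 3. The divergence threshold.** At a constant learning rate, a single index computed from $(\beta,\gamma)$ and the feature frequencies decides, away from its critical value, whether Adam keeps returning or escapes to infinity. As for a random walk, the answer depends on the dimension. Each coordinate can recover infinitely often while the total loss tends to infinity.

**Sec. 4. The limits of annealing.** For $\beta<\gamma^2$, we give a necessary and sufficient condition on a deterministic schedule for convergence from every initialization. For sufficiently rare features no schedule meets it: every schedule yields either unbounded steps or a finite total path length.

All results concern the discrete algorithm with bias correction. Section 5 compares them with earlier work.

## 2 Sparse-gradient formulation of Adam

**Notation.** Superscripts index coordinates and are dropped when only one coordinate is involved. We write $x_+=\max(x,0)$ and $\operatorname{sign}0=1$. The positive constants $c,C$ may change from line to line. They may depend on $\beta,\gamma,d$, the feature frequencies and a constant learning rate, but not on time or initialization.

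### 2.1 Adam and sparse median regression

**Definition 1 (Adam).** Let $\beta,\gamma\in(0,1)$, let $\eta_n>0$ be deterministic, and set $m_{-1}=v_{-1}=0$. Coordinatewise, with $0/0=0$,
$$m_n=\gamma m_{n-1}+(1-\gamma)g_n,\qquad v_n=\beta v_{n-1}+(1-\beta)g_n^2,$$
$$\theta_{n+1}=\theta_n-\eta_nu_n,\qquad u_n=b_n\frac{m_n}{\sqrt{v_n}},\qquad b_n=\frac{\sqrt{1-\beta^{n+1}}}{1-\gamma^{n+1}}.$$

**Definition 2 (Sparse median regression).** For $i=1,\dots,d$, fix $p_i\in(0,1)$ and a distribution $\mu_i$ on $[-1,1]$. Draw all $\xi_n^i\sim\mathrm{Bernoulli}(p_i)$ and $z_n^i\sim\mu_i$ independently. The sample loss at step $n$ is $\sum_i\xi_n^i|\theta^i-z_n^i|$. The gradient and population loss are therefore
$$g_n^i=\xi_n^i\operatorname{sign}(\theta_n^i-z_n^i),\qquad L(\theta)=\sum_ip_i\,\mathbb E|\theta^i-z_0^i|.$$

The loss $L$ is convex, Lipschitz and coercive. Its gradient is Lipschitz if the $\mu_i$ have bounded densities. Outside $[-1,1]$, every nonzero gradient coordinate has the correct sign. In particular, SGD at a constant rate $\eta$ eventually stays in $[-1-\eta,1+\eta]^d$.

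### 2.2 Updates during an absence

Consider one coordinate, and put $q=1-p$.

- Step $s$ is *active* if $\xi_s=1$. We also count step $-1$ as active.
- The *age* $a_n$ is $n$ minus the last active time at or before $n$.
- $G_s$ is the number of consecutive inactive steps directly after $s$.
- Fix $k\ge1$ with $\gamma^k\le(1-\gamma)/2$. A *launch* is an active step directly preceded by $k$ inactive ones.

Each inactive step multiplies $m/\sqrt v$ by $\rho:=\gamma/\sqrt\beta$. Exponential growth over a geometrically distributed duration gives a power law, with *tail index*
$$\alpha:=\frac{\log(1/q)}{\log\rho}\quad\text{if }\rho>1,\qquad \alpha:=\infty\quad\text{if }\rho\le1.$$

**Lemma 1 (Appendix A).**

1. We have $|u_n|\le C\rho^{a_n}$. If $s$ is a launch, then $u_s,\dots,u_{s+G_s}$ share one sign, and $|u_{s+j}|\ge c\rho^j$ for $0\le j\le G_s$.
2. If $\rho>1$, then $\mathbb P(\rho^{a_n}\ge y)\le y^{-\alpha}$ for all $y>0$.
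3. If $\alpha<1$, then $\mathbb E\min(\rho^{a_n},y)\le Cy^{1-\alpha}$. Moreover, $\mathbb P(\sum_{n\in I}\rho^{a_n}\ge y)\le C|I|y^{-\alpha}$ for every fixed finite set $I$.

## 3 Theory of the divergence threshold

Throughout this section, $\eta_n=\eta$ is constant.

### 3.1 A condition for divergence

Let $\alpha_i$ be the tail index of coordinate $i$, and define
$$\Sigma:=\sum_{i=1}^d\Big(\frac1{\alpha_i}-1\Big)_+,\qquad V(\theta):=\max\Big(1,\ \max_i|\theta^i|^{\min(\alpha_i,1)}\Big).$$

**Theorem 1 (Appendix E).** Run Adam on sparse median regression with any $\beta,\gamma\in(0,1)$, any $\eta>0$ and any $\theta_0$.

1. If $\Sigma>1$, then almost surely $V(\theta_n)=n^{1+o(1)}$. In particular, $L(\theta_n)\to\infty$.
2. If $\Sigma<1$, then there is a deterministic ball, independent of $\theta_0$, that $\theta_n$ almost surely visits infinitely often.

Suppose all frequencies equal $p$. Then $\Sigma>1$ is equivalent to
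$$\boxed{\ \beta<\gamma^2(1-p)^{2+2/d}\ }$$
and in that case $\|\theta_n\|=n^{1/\alpha+o(1)}$. The threshold depends on neither the learning rate nor the target distributions.

For example, take $(\beta,\gamma)=(0.9,0.99)$. A single feature of frequency $0.02$ makes the loss diverge. At frequency $0.04$, Adam returns infinitely often when $d\le22$ and diverges when $d\ge23$.

### 3.2 Adam as a reflected random walk

Far from the minimizer, a long absence typically throws the iterate toward it and may overshoot. This suggests comparing $|\theta|$ with the *reflected random walk*
$$R_j=|R_{j-1}-Y_j|,\qquad R_0\ge0,$$
with i.i.d. steps $Y_j\ge0$. Adam's jumps are not i.i.d., because the momentum remembers earlier gradient signs. The next result shows that this dependence has a lower-order effect.

**Definition 3 (Regular steps).** Let $\alpha<1$. A variable $Y$ is *regular up to $N$*, with constants $c_1,c_2>0$, if it is the sum of a nonnegative variable and an independent uniform variable on $[0,1]$, and
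$$\mathbb P(Y>y)\le c_2y^{-\alpha}\quad(y>0),\qquad \mathbb P(Y>y)\ge c_1y^{-\alpha}\quad(1\le y\le N^{1/\alpha}).$$

**Proposition 1 (Appendix C).** Consider a coordinate with $\alpha<1$. There is $\delta_*>0$ such that the following holds for all large $n$, with $w=\lceil n^{1/8}\rceil$ and $N=\lfloor n/w\rfloor$. From $(\xi_t)$ and independent uniform variables one can construct i.i.d. steps, regular up to $N$ with constants independent of $n$, whose reflected walk from $R_0=w^{-1/\alpha}|\theta_0|$ satisfies
$$\mathbb P\Big(\max_{j\le N}\big||\theta_{jw}|-w^{1/\alpha}R_j\big|>n^{(1-\delta_*)/\alpha}\Big)\le Cn^{-\delta_*}.$$

**Lemma 2 (Appendix B).** Suppose the steps are regular up to $N$. There are $c,C,\kappa>0$, depending only on $\alpha,c_1,c_2$, such that for $1\le j\le N$ and $\ell\ge1$,
$$\mathbb P(R_j^\alpha\le\ell)\le C(\ell/j)^{1/\alpha-1}.$$
If also $C\le\ell\le\kappa j$ and $R_0^\alpha\le\kappa j$, then $\mathbb P(R_j^\alpha\le\ell)\ge c(\ell/j)^{1/\alpha-1}$.

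Thus the independent walks are all near zero at time $j$ with probability of order $j^{-\Sigma}$. This is summable exactly when $\Sigma>1$, which explains the threshold.

## 4 Limits of correcting the instability

Coordinates evolve independently, so in this section we take $d=1$. We assume $\beta<\gamma^2$, so that $\alpha$ is finite.

### 4.1 Learning rate annealing

Define
$$\psi(x):=\begin{cases}x^\alpha,&\alpha<1,\\ x\log(e+1/x),&\alpha=1,\\ x,&\alpha>1.\end{cases}$$

**Theorem 2 (Appendix F).** Let $\beta<\gamma^2$, and suppose $L$ has a unique minimizer $\theta_*$. Every deterministic positive schedule, monotone or not, falls into exactly one of three cases.

1. If $\sum\eta_n^\alpha=\infty$, then $\limsup|\theta_{n+1}-\theta_n|=\infty$ almost surely, for every $\theta_0$.
2. If $\sum\eta_n^\alpha<\infty$ and $\sum\psi(\eta_n)=\infty$, then $\theta_n\to\theta_*$ almost surely, for every $\theta_0$.
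3. If $\sum\psi(\eta_n)<\infty$, then $\sum|\theta_{n+1}-\theta_n|$ is bounded by an almost surely finite variable that does not depend on $\theta_0$. Hence $\mathbb P(\theta_n\to\theta_*)\to0$ as $|\theta_0|\to\infty$.

For $\alpha>1$, case 2 is the Robbins–Monro condition with $\alpha$ in place of $2$. The schedule $(n+1)^{-a}$ succeeds exactly when $1/\alpha<a\le1$. For $\alpha=1$, the summable schedule $1/((n+2)\log^2(n+2))$ succeeds. For $\alpha<1$, case 2 is empty. This proves the following.

**Corollary 1.** In the setting of Theorem 2, a schedule giving almost sure convergence to $\theta_*$ from every initialization exists if and only if $\beta\ge\gamma^2(1-p)^2$.

The exponential schedule of Gould and Tanaka always falls in case 3. Moreover, every pair with $\beta<\gamma^2$ has $\alpha<1$ once $p$ is small enough. So no schedule chosen from $(\beta,\gamma)$ alone can repair any point of this region.

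For $d$ coordinates of common frequency $p=1-q$, the two theorems give this phase diagram.

| $\beta/\gamma^2$ | Constant learning rate | Globally convergent schedule |
|---|---|---|
| $[q^2,1)$ | returns infinitely often | exists |
| $(q^{2+2/d},q^2)$ | returns infinitely often | does not exist |
| $(0,q^{2+2/d})$ | diverges | does not exist |

### 4.2 A positive epsilon

Implementations divide by $\sqrt{v_n}+\epsilon$. This caps the excursions, but the cap is large, and the time-averaged loss has the same order as the cap.

**Proposition 2 (Appendix G).** Let $\beta<\gamma^2(1-p)^2$, let $\eta$ be constant, and use the denominator $\sqrt{v_n}+\epsilon$. Put $\nu=1-2\log\gamma/\log\beta\in(0,1)$. For all small $\epsilon>0$ and every $\theta_0$,
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb EL(\theta_t)\ge c\,\epsilon^{-\nu},\qquad \limsup_{n\to\infty}L(\theta_n)\le C\epsilon^{-\nu}\quad\text{a.s.},$$
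where $c,C$ do not depend on $\epsilon$.

## 5 Related work

**Non-convergence of Adam.** Reddi et al. (2018) gave convex counterexamples for $\gamma<\sqrt\beta$, and Heilman & Mohanty (2026) give further ones. In these examples, gradients of unequal size bias the mean update. Here every nonzero gradient coordinate has size one, and $v_n$ does not depend on the iterates. Divergence comes from overshooting.

Zhang et al. (2026) establish a convergence region and a divergence region for smooth finite sums, and infer a problem-dependent boundary between them. Bai et al. (2026) and Tang et al. (2026) study local stability and loss spikes on deterministic power-law losses. We know of no earlier matching threshold for the almost sure escape of stochastic Adam.

**Sparse gradients.** The closest work is Ferbach et al. (2026, Appendix L). Using a sparse gradient oracle, they show that Adam with momentum tending to one can have arbitrarily large iterates. The underlying mechanism, momentum outliving the denominator during an absence, is therefore not new. Our results distinguish large excursions from permanent escape, give the dependence on frequency and dimension, and classify all deterministic schedules.

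**Reflected random walks.** For i.i.d. steps in one dimension, the critical index $1/2$ is classical (Kemperman, 1974; Rogozin & Foss, 1978; Peigné & Woess, 2006). The representation by two increasing walks in Appendix B comes from that literature. Kloas & Woess (2017) treat positive recurrence in higher dimensions and leave the general null recurrent case open.

Three other techniques are borrowed. Appendix C uses the hole-filling iteration of Widman (1971). Appendix F uses the standard auxiliary sequence for momentum methods and the window argument of stochastic approximation (Benaïm, 1999).

## 6 Discussion

On sparse median regression, the single boundary suggested by an update bound splits into three. Updates become unbounded below $\beta=\gamma^2$. Annealing stops working below $\gamma^2(1-p)^2$. Recovery at a constant learning rate stops below $\gamma^2(1-p)^{2+2/d}$. The three boundaries merge as $p\to0$.

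**Limitations and future work.** We do not settle $\Sigma=1$. The model is separable, with independent features and gradients of fixed magnitude, and we make no claim for squared loss or neural networks. Weight decay and data-dependent schedules are not covered. Theorems 1 and 2 need $\epsilon=0$, as in the theory of Gould and Tanaka. The default pair $(0.999,0.9)$ lies on the safe side of all three boundaries.

## A Basic estimates

*Proof of Lemma 1.* We always have $|m_n|\le1$, $v_n\le1$ and $\sqrt{1-\beta}\le b_n\le1/(1-\gamma)$. Before the first nonzero gradient, $u_n=0$. At an active step $s\ge0$ we have $v_s\ge1-\beta$, and
$$u_{s+j}=b_{s+j}\,\rho^j\,m_s/\sqrt{v_s},\qquad 0\le j\le G_s.\tag{1}$$
At a launch, $|m_s|\ge1-\gamma-\gamma^{k+1}\ge(1-\gamma)/2$. This proves part 1.

Part 2 follows from $\mathbb P(a_n\ge j)\le q^j=\rho^{-\alpha j}$. Integrating it gives the truncated mean in part 3. Finally, a sum of nonnegative terms that is at least $y$ remains so when each term is capped at $y$. Markov's inequality then gives the last claim. ∎

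**Restarts.** These estimates remain valid if initially $|m_{-1}|\le1$ and $1-\beta\le v_{-1}\le1$, and if the index of $b_n$ is shifted forward. The same is true of Appendices C and D, with uniform constants. We may therefore apply them conditionally after any stopping time whose preceding step was active.

## B Estimates for the reflected walk

*Proof of Lemma 2.* We may assume $j\ge6$ and $\ell\le j$, since the upper bound is otherwise trivial. Put $x=R_0$ and $r=\ell^{1/\alpha}$.

**An exact formula.** Let $S,S'$ be independent random walks from $0$ with step $Y$, and set $A_i=S_i$ and $B_i=x+S'_i$. At each step advance whichever of $A,B$ is behind, moving $A$ first if $x=0$. Their distance is the reflected walk, and almost surely there are no later ties.

This procedure merges two increasing lists. So a pair $(i,i')$ with $i+i'=j$ is visited exactly when $A_{i-1}<B_{i'}$ and $B_{i'-1}<A_i$, where $A_{-1}=B_{-1}=-\infty$. There are three disjoint ways for this to happen:

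- $i'=0$ and $S_j<x$;
- $i'\ge1$ and $B_{i'-1}<A_i<B_{i'}$;
- $i\ge1$ and $A_{i-1}<B_{i'}<A_i$.

In the last two cases, separate off the final step of the leading walk. With $D_{ii'}=x+S'_{i'}-S_i$ and an independent copy of $Y$, we obtain
$$\mathbb P(R_j\le r)=\mathbb P(0<x-S_j\le r)+\sum_{i+i'=j-1}\mathbb P\big(0<Y-|D_{ii'}|\le r\big).\tag{2}$$

**Fourier bounds.** Let $\phi$ be the characteristic function of $Y$. The upper tail bound gives
$$|1-\phi(\omega)|\le\mathbb E\min(2,|\omega|Y)\le C|\omega|^\alpha.$$
For a large constant $K$, regularity gives
$$\mathbb P(y<Y\le Ky)\ge cy^{-\alpha},\qquad 1\le y\le N^{1/\alpha}.\tag{3}$$
Let $\omega_0$ be a small constant, suppose $j^{-1/\alpha}\le|\omega|\le\omega_0$, and take $y=1/(K|\omega|)$. An independent copy $Y'$ is at most $y/2$ with probability at least $1/2$. On this event and the event in (3), $|\omega|(Y-Y')\in[1/(2K),1]$. Hence
$$1-|\phi(\omega)|^2=\mathbb E\big[1-\cos\omega(Y-Y')\big]\ge c|\omega|^\alpha.$$
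For $|\omega|\ge\omega_0$, the uniform summand gives $|\phi(\omega)|\le\min(1-c,2/|\omega|)$. Consequently, for $j/2\le J\le j$ and $0\le s\le1$,
$$\int|\omega|^s|\phi|^J\,d\omega\le Cj^{-(1+s)/\alpha},\qquad \int|\phi|^J\,d\omega\ge cj^{-1/\alpha}.\tag{4}$$

**Upper bound.** By (4), $S_j$ and every $D_{ii'}$ in (2) have densities at most $Cj^{-1/\alpha}$. Given $Y$, the set $\{D:0<Y-|D|\le r\}$ has length $2\min(Y,r)$. Therefore
$$\mathbb P(R_j\le r)\le Cj^{-1/\alpha}(r+jr^{1-\alpha})\le C(\ell/j)^{1/\alpha-1}.$$

**Lower bound.** Let $\kappa\le1/4$. Consider the pairs in (2) with $|i-i'|\le\kappa j$, of which there are at least $c\kappa j$. Put $J=2\min(i,i')\ge j/2$. For $|y|\le r$, Fourier inversion and (4) show that the density $f$ of $D_{ii'}$ satisfies
$$2\pi f(y)\ge\int|\phi|^J\Big(1-C\kappa j|\omega|^\alpha-2(\kappa j)^{1/\alpha}|\omega|\Big)d\omega\ge(c-C\kappa)j^{-1/\alpha}.$$
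Fix $\kappa$ small. By (3), each such pair contributes at least
$$cj^{-1/\alpha}\,\mathbb E[Y\mathbf 1_{Y\le r}]\ge cj^{-1/\alpha}r^{1-\alpha}$$
to (2). Summing over the pairs completes the proof. ∎

## C Coupling Adam to the reflected walk

We first show that Adam rarely sits near the origin, where gradient signs can change.

**Lemma 3.** If $\alpha<1$ and $\eta$ is constant, there is $\delta_0>0$ with
$$\sum_{t<n}\mathbb P\big(|\theta_t|\le2n^{1/(4\alpha)}\big)\le Cn^{1-\delta_0}.$$

*Proof.* Write $Q(y)=\sum_{t<n}\mathbb P(|\theta_t|\le y)$, and let $y$ be large. Let $F_t$ be the event that $|\theta_t|\le y$ and that the following occur in order.

1. Step $t$ is active and $s=t+k+1$ is a launch.
2. No further step is active before the first time $\sigma>s$ with $|\theta_\sigma|>3y$, and step $\sigma$ is active.
3. The path length from time $\sigma$ to time $\sigma+\lfloor c'y^\alpha\rfloor$ is at most $y$.

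The first requirement has probability $p^2q^k$ and ensures $|\theta_s|\le2y$. Given the history through step $s$, the number $j=\sigma-s-1$ of inactive steps needed for the second is determined. By Lemma 1(1), $\rho^j\le Cy$ and hence $|\theta_\sigma|\le Cy$. So the second has conditional probability $pq^j\ge cy^{-\alpha}$. For small $c'$, the third has conditional probability at least $1/2$, by Lemma 1(3). Thus
$$\mathbb P(F_t)\ge cy^{-\alpha}\,\mathbb P(|\theta_t|\le y).$$

On $F_t$, each time $t'$ in the final interval satisfies $2y<|\theta_{t'}|\le Ky$, for a constant $K>2$. Also, $s$ is the last active time before $t'$ at which $|\theta|\le2y$. Hence different $t$ produce disjoint intervals. All of them end before time $n+Cy^\alpha$. Taking expected total lengths gives
$$c\,Q(y)\le Q(Ky)-Q(y)+Cy^\alpha,$$
that is, $Q(y)\le(1+c)^{-1}Q(Ky)+Cy^\alpha$.

Iterate this $J=\lfloor\log_Kn^{1/(4\alpha)}\rfloor$ times from $y=2n^{1/(4\alpha)}$. Since $Q\le n$, we get $Q(y)\le(1+c)^{-J}n+Cn^{1/2}$. ∎

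*Proof of Proposition 1.* **The steps.** Divide time into blocks $I_j=[(j-1)w,jw)$. In each block, start moving averages $\bar m,\bar v$ at zero and feed them the gradients $\xi_t$. Put $\bar u_t=\bar m_t/\sqrt{\bar v_t}$ and
$$Y_j=\eta w^{-1/\alpha}\sum_{t\in I_j}\bar u_t+U_j,$$
where the $U_j$ are independent uniforms on $[0,1]$. These steps are i.i.d. Since $0\le\bar u_t\le C\rho^{a_t}$, Lemma 1(3) gives the upper tail bound.

For the lower tail bound, fix $1\le y\le N^{1/\alpha}$. Let $T$ be the least positive integer with $\eta(1-\gamma)\rho^T>w^{1/\alpha}y$. Then $T=O(\log n)\le w/2$. Let $X$ count the occurrences, inside the block, of an active step followed by $T$ inactive ones. If $X>0$ then $Y_j>y$, and
$$\mathbb EX=(w-T)pq^T\ge cy^{-\alpha}.$$
Any two occurrences are incompatible or independent, so $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. Therefore $\mathbb P(X>0)\ge\mathbb EX/(1+\mathbb EX)\ge cy^{-\alpha}$.

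**The error.** Let $\varsigma_t$ be the sign of $\theta$ at the start of the block containing $t$. Then
$$|\theta_{jw}|=\Big||\theta_{(j-1)w}|-\eta\sum_{t\in I_j}\varsigma_tu_t\Big|.$$
The map $(x,y)\mapsto|x-y|$ is 1-Lipschitz in each argument. So the error in the proposition is at most
$$Nw^{1/\alpha}+\eta\sum_{t<Nw}|\varsigma_tu_t-\bar u_t|.\tag{5}$$

Let $\Lambda=\lceil\log^2n\rceil$. Call $s\in[0,Nw)$ *good* if it is more than $\Lambda$ steps from both ends of its block, and $\varsigma_s\theta_t>1$ for all $t$ from the start of that block through $s$. Time $-1$ is not good. The second condition holds if $|\theta_s|>2n^{1/(4\alpha)}$ and the path length in the block so far is at most $n^{1/(4\alpha)}$. By Lemmas 1 and 3,
$$\sum_{s<Nw}\mathbb P(s\text{ is not good})\le C\big(n\Lambda/w+n^{1-\delta_0}+n^{3/4}w\big)\le Cn^{1-2\delta_1},$$
where $2\delta_1=\min(\delta_0,1/9)$.

Call $t$ *large* if $\rho^{a_t}>y_0:=n^{(1-\delta_1)/\alpha}$. Goodness of $s$ is independent of $G_s$, and $\mathbb P(\rho^{G_s}>y_0)\le n^{\delta_1-1}$. Outside an event of probability $Cn^{-\delta_1}$, we therefore have both of the following:

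- every large $t<Nw$ has a good last active time $s=t-a_t$;
- $\rho^{a_t}\le n^{2/\alpha}$ for every $t<Nw$.

For large $t$, it follows that $a_t<\Lambda$, so $t$ and $s$ lie in the same block. Goodness gives
$$|\varsigma_sm_s-\bar m_s|\le\gamma^\Lambda,\qquad|v_s-\bar v_s|\le\beta^\Lambda\le\gamma^\Lambda,\qquad|b_t-1|\le C\gamma^\Lambda.$$
Since $v_s,\bar v_s\ge1-\beta$, equation (1) shows that the large times contribute at most $Cn^{1+2/\alpha}\gamma^\Lambda=o(1)$ to (5).

By Lemma 1(3), the remaining times contribute at most
$$Cny_0^{1-\alpha}=Cn^{1/\alpha-\delta_1(1/\alpha-1)}$$
in expectation. Finally, $Nw^{1/\alpha}\le Cn^{1/\alpha-(7/8)(1/\alpha-1)}$. Markov's inequality proves the claim for small enough $\delta_*$. ∎

## D Coordinates with $\alpha\ge1$

**Lemma 4.** Let $1\le\alpha\le\infty$ and let $\eta$ be constant. There are $\kappa',\delta'>0$ such that, for all large $n$, all $|\theta_0|\le\kappa'n$ and all $t\in[n/3,n]$,
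$$\mathbb P\big(|\theta_t|>n^{1-\delta'}\big)\le1/2.$$

*Proof.* Put $(\bar\rho,\alpha')=(\rho,\alpha)$ if $\rho>1$, and $(\bar\rho,\alpha')=(q^{-1/2},2)$ otherwise. Then $\bar\rho\ge\rho$, $\bar\rho>1$ and $\mathbb P(\bar\rho^{a_r}\ge y)\le y^{-\alpha'}$. Let $M=n^{1-\delta'}$ with $\delta'\le1/2$. We bound $\mathbb P(\theta_t>M)$; the negative side is identical.

Suppose $\theta_t>M$. Let $s$ be least with $\theta_s,\dots,\theta_t>1$, and put $s'=\max(s-1,0)$. Let $e$ be the first active time at or after $s+k$, capped at $t$.

At every active time in $[e,t)$ we have $m\ge1-\gamma-\gamma^{k+1}\ge(1-\gamma)/2$. So $u_i\ge c\rho^{a_i}$ throughout $[e,t)$. The interval $[s',e)$ contains at most $k+1$ active steps, so its ages form at most $k+2$ increasing runs. If $r$ maximizes the age on this interval, summing the geometric runs gives
$$\theta_t\le\theta_{s'}+C\bar\rho^{a_r}-c\sum_{i=s'}^{t-1}\rho^{a_i}.\tag{6}$$

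If $s\ge1$, then $\theta_{s'}\le1$. If $s=0$, the sum is at least $\sum_{i<t}\xi_i$, which exceeds $pn/6$ outside an event of probability $o(1)$. For small $\kappa'$, half of the negative term then absorbs $\theta_0$. So, outside that event, $\theta_t>M$ implies that some $r<t$ satisfies
$$\bar\rho^{a_r}\ge c\Big(M+\sum_{r<i<t}\rho^{a_i}\Big).$$

For fixed $r$, put $j=t-1-r$. Let $W_j$ be any nonnegative lower bound for the last sum that depends only on $\xi_{r+1},\dots,\xi_{t-1}$. It is independent of $a_r$, so a union bound gives
$$\mathbb P(\theta_t>M)\le o(1)+C\sum_{j<t}\mathbb E(M+W_j)^{-\alpha'}.\tag{7}$$

**Case $\alpha>1$.** Take $W_j$ to be the number of active steps. A binomial counting process spends mean time $1/p$ at each value. Hence the sum in (7) is at most $p^{-1}\sum_{i\ge0}(M+i)^{-\alpha'}=o(1)$.

**Case $\alpha=1$.** Take $W_j=\sum_{i=1}^j\rho^{\min(a_{r+i},i)}\ge j$. Cap the exponents at $T=\lfloor\frac12\log_\rho j\rfloor$. Since $q\rho=1$, each capped term with $i\ge T$ has mean at least $pT$. Every capped term has second moment at most $C\sqrt j$, and terms more than $T$ apart are independent. Chebyshev's inequality gives $\mathbb P(W_j<cj\log j)\le Cj^{-1/2}$.

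The indices $j\le M/\log M$ contribute $o(1)$ to (7). The others contribute at most
$$C\sum_{M/\log M<j<n}\Big(\frac1{j\log j}+j^{-3/2}\Big)\le C\delta'+o(1).$$
Choosing $\delta'$ small completes the proof. ∎

## E Deriving the divergence threshold

*Proof of Theorem 1.* Let $\mathcal H=\{i:\alpha_i<1\}$. Apply Proposition 1 to each coordinate in $\mathcal H$. The resulting walks $R^i$ are independent. Fix $\delta\in(0,1/2]$ no larger than any of the exponents $\delta_*,\delta'$ of the coordinates, and put $M=n^{1-\delta}$.

For $\lambda\in(0,1)$, the exponent $\lambda_i=\lambda\min(\alpha_i,1)$ is smaller than both $1$ and $\alpha_i$. Subadditivity of $x^{\lambda_i}$ gives, for any time $\tau$,
$$\max_{t\le\tau}V(\theta_t)^\lambda\le V(\theta_0)^\lambda+C\sum_i\sum_{t<\tau}\rho^{\lambda_ia_t^i}.\tag{8}$$
Each summand has a moment of some order greater than one that is bounded uniformly in $t$. This follows from Lemma 1(2), and is trivial when $\rho\le1$.

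**Part 1.** Let $E_n$ be the event that $V(\theta_t)\le M$ for some $t\in[n/4,n/2]$, and consider the first such $t$. By Lemma 1(3) and the restart property, the following has conditional probability at least $c$ for a small constant $c'$. Step $t$ is active in every coordinate, and each $i\in\mathcal H$ travels at most $M^{1/\alpha_i}$ over the next $\lfloor c'M\rfloor$ steps.

If the couplings also hold, then at least $c'M/(2w)$ indices $j\in[N/4,N]$ satisfy
$$(R_j^i)^{\alpha_i}\le3M/w\qquad\text{for all }i\in\mathcal H.$$
By Lemma 2, the expected number of such indices is at most $CN(M/n)^\Sigma$. Markov's inequality gives
$$\mathbb P(E_n)\le Cn^{-\delta}+Cn^{-\delta(\Sigma-1)}.$$
This is summable along powers of two. Hence, almost surely, $V(\theta_t)\ge t^{1-\delta}$ for all large $t$.

In the other direction, (8) gives
$$\mathbb P\Big(\max_{t\le n}V(\theta_t)>n^{1/\lambda^2}\Big)=O(n^{1-1/\lambda}),$$
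which is also summable along powers of two. Let $\delta\to0$ and $\lambda\to1$.

**Part 2.** Suppose $V(\theta_0)$ is large. Set $n=\lceil KV(\theta_0)\rceil$, where the constant $K$ is large enough that the starting conditions of Lemma 4, and of Lemma 2 for $j\ge N/2$, hold. We claim that
$$\mathbb P\big(V(\theta_t)\le2M\text{ for some }t\le n\big)\ge c.\tag{9}$$

If $\mathcal H$ is empty, this follows from Lemma 4. Otherwise put $\ell=M/w$, and let $Z$ count the $j\in[N/2,N]$ with $(R_j^i)^{\alpha_i}\le\ell$ for all $i\in\mathcal H$. Lemma 2 gives $\mathbb EZ\ge cN(\ell/N)^\Sigma$. Applying the Markov property at the first such index, and using $\Sigma<1$,
$$\mathbb E[Z\mid Z>0]\le1+C\sum_{j\le N}(\ell/j)^\Sigma\le CN(\ell/N)^\Sigma.$$
Thus $\mathbb P(Z>0)\ge c$.

By the coupling, with probability at least $c-o(1)$ there is a time in $[n/3,n]$ at which $|\theta^i|^{\alpha_i}\le2M$ for all $i\in\mathcal H$. The first such time is independent of the other coordinates. By Lemma 4, they are all at most $M$ in absolute value at that time with probability at least $2^{-d}$. This proves (9).

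Let $\tau$ be the first $t\ge1$ such that step $t-1$ is active in every coordinate and either $V(\theta_t)\le3M$ or $t>n$. A step that is active in every coordinate has probability $\prod_ip_i$ and moves $\theta$ by a bounded amount. So (9) gives
$$\mathbb P\big(V(\theta_\tau)\le3M\big)\ge c_0$$
for a constant $c_0>0$.

The variable $(\tau-n)_+$ has a geometric tail. Equation (8) and Hölder's inequality therefore give $\mathbb E\max(V(\theta_\tau),n)^\lambda\le C_\lambda n$. By Jensen's inequality,
$$\begin{aligned}\mathbb E\log V(\theta_\tau)&\le\mathbb E\log\max(V(\theta_\tau),n)-c_0(\delta\log n-\log3)\\&\le(\lambda^{-1}-c_0\delta)\log n+C_\lambda.\end{aligned}$$
Choose $\lambda$ with $\lambda^{-1}-c_0\delta<1$. Then there is a constant $V_*$ such that
$$\mathbb E\log V(\theta_\tau)\le\log V(\theta_0)-1\qquad\text{whenever }V(\theta_0)>V_*.$$

Restart at $\tau$ and repeat. Along the restarts, the nonnegative process $\log V$ has drift at most $-1$ until $V\le V_*$, so it reaches that set almost surely. The argument applies after each of the infinitely many steps that are active in every coordinate. The bounded set $\{V\le V_*\}$ is therefore visited infinitely often. ∎

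## F Classifying learning rate schedules

We use Lévy's conditional Borel–Cantelli lemma: for adapted variables $X_j\in[0,1]$, the sum $\sum X_j$ diverges almost surely on the event that $\sum\mathbb E[X_j\mid\mathcal F_{j-1}]$ diverges.

**Lemma 5.** Let $f_s:\{0,1,\dots\}\to[0,1]$ be deterministic, with $\sum_s\mathbb Ef_s(G_s)=\infty$. Then $\sum_{s\text{ a launch}}f_s(G_s)=\infty$ almost surely.

*Proof.* The series of means diverges on some residue class modulo $k+1$. Within that class, the launch events for $s\ge k$ are independent and have probability $pq^k$. So the series of means, restricted to launches, diverges almost surely.

At successive active times $s$, the gap $G_s$ is independent of the past and is known by the next active time. Apply Lévy's lemma along these times. ∎

*Proof of Theorem 2.* The three cases are exhaustive. They are disjoint because $\sum\psi(\eta_n)<\infty$ implies $\sum\eta_n^\alpha<\infty$.

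**Case 3.** By Lemma 1(2),
$$\mathbb E\min(1,\eta_n\rho^{a_n})\le\int_0^1\min\big(1,(\eta_n/y)^\alpha\big)\,dy\le C\psi(\eta_n).$$
So $C\sum\eta_n\rho^{a_n}$ is almost surely finite. It bounds the path length and depends only on $(\xi_n)$.

**Case 1.** Fix $M>0$. Define
$$j_n=\min\{j\ge0:\eta_n\rho^j\ge M\},\qquad T_s=\inf\{j\ge0:\eta_{s+j}\rho^j\ge M\}.$$
We have $q^{j_n}\ge\min(1,(\eta_n/(M\rho))^\alpha)$, so $\sum q^{j_n}=\infty$. The terms with $j_n>n$ have a finite sum. For each $s\ge0$, the indices with $n-j_n=s$ have distinct values $j_n\ge T_s$, and so contribute at most $q^{T_s}/p$. Hence $\sum_sq^{T_s}=\infty$.

Apply Lemma 5 with $f_s(G)=\mathbf 1_{G\ge T_s}$. By Lemma 1(1), infinitely many steps have length at least $cM$. Since $M$ was arbitrary, the claim follows.

**Case 2.** Here $\alpha\ge1$. Put $\zeta_t=\eta_tb_t/\sqrt{v_t}$, with $\zeta_t=0$ when $v_t=0$, and define
$$\pi_j=(1-\gamma)\,\xi_j\sum_{t\ge j}\zeta_t\gamma^{t-j},\qquad J_s=\xi_s\sum_{i=0}^{G_s}\eta_{s+i}\rho^i.$$
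The number $\pi_j$ is the total weight that gradient $j$ ever receives. Both sequences depend only on $(\xi_n)$. From the first nonzero gradient on, $\zeta_t\gamma^{a_t}$ is within constant factors of $\eta_t\rho^{a_t}$. Therefore
$$cJ_j\le\pi_j\le C\sum_{s\ge j}\gamma^{s-j}J_s.\tag{10}$$

*The weights are small.* Let $\tilde\eta_t=\sum_{i=0}^t\rho^{-i}\eta_{t-i}$. Young's convolution inequality gives $\sum\tilde\eta_t^\alpha<\infty$. For active $s$ and $t=s+G_s$, we have $J_s\le\tilde\eta_t\rho^{a_t}$. Lemma 1(2) gives
$$\mathbb E\min(1,\tilde\eta_t\rho^{a_t})^{\alpha+1}\le C\tilde\eta_t^\alpha.$$
So $\sum J_s^{\alpha+1}<\infty$ almost surely. By (10) and Young's inequality, $\sum\pi_j^{\alpha+1}<\infty$ almost surely.

*The weights have infinite sum.* Let $f_s(G)=\min(1,\sum_{i\le G}\eta_{s+i}\rho^i)$. The partial sum up to $i$ is at most $\rho^i\tilde\eta_{s+i}$. Hence
$$\sum_s\mathbb Ef_s(G_s)\ge\sum_t\eta_t\sum_{0\le i\le t,\ \rho^i\tilde\eta_t\le1}(q\rho)^i.\tag{11}$$
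If $\alpha>1$, the terms with $i=0$ already diverge.

If $\alpha=1$, then $q\rho=1$, and the inner sum is at least $\min(t,\log_\rho(1/\tilde\eta_t))$. The series $\sum\eta_t\log(1/\tilde\eta_t)$ diverges, because $\sum\eta_t\log(1/\eta_t)=\infty$ and $\eta_t\log(\tilde\eta_t/\eta_t)\le\tilde\eta_t$ is summable. Its terms with $\tilde\eta_t<\rho^{-t}$ are $O(\rho^{-t/2})$. So (11) diverges in this case too.

Lemma 5 and (10) now give $\sum\pi_j=\infty$ almost surely.

*Convergence.* Condition on $(\xi_n)$. Let $h_j=\operatorname{sign}(\theta_j-z_j)$ and $y_n=\theta_0-\sum_{j<n}\pi_jh_j$. If $s\ge0$ is the last active time before $n$, expanding the momentum gives
$$|\theta_n-y_n|=|m_{n-1}|\sum_{t\ge n}\zeta_t\gamma^{t-n+1}\le\frac{\pi_s}{1-\gamma}\longrightarrow0.$$

Let $F(\theta)=2\mathbb P(z_0\le\theta)-1$. This function is nondecreasing, negative below $\theta_*$ and positive above it. The variables $e_j=h_j-F(\theta_j)$ are martingale differences bounded by $2$.

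Fix $\delta>0$. Split all late times into consecutive windows $I$, each of total weight in $[\delta,2\delta]$. The Burkholder–Davis–Gundy and Jensen inequalities give
$$\mathbb E\max_{n\in I}\Big|\sum_{j\in I,\,j\le n}\pi_je_j\Big|^{2\alpha}\le C\Big(\sum_{j\in I}\pi_j^2\Big)^\alpha\le C(2\delta)^{\alpha-1}\sum_{j\in I}\pi_j^{\alpha+1}.$$
This is summable over the windows, so these maxima tend to zero almost surely.

Within a window, $y$ moves by at most $2\delta$. If a late window starts with $y\ge\theta_*+4\delta$, then $\theta\ge\theta_*+\delta$ throughout it. Over that window, $y$ therefore decreases by at least $\delta F(\theta_*+\delta)/2$. The corresponding statement holds below $\theta_*$.

It follows that the windows eventually all start within $6\delta$ of $\theta_*$, so $\limsup|y_n-\theta_*|\le8\delta$. Letting $\delta\to0$ along a sequence gives $\theta_n\to\theta_*$. ∎

## G The effect of epsilon

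*Proof of Proposition 2.* Let $T=\lfloor2\log\epsilon/\log\beta\rfloor$ and $M=\rho^T$. Then $M$ is within constant factors of $\epsilon^{-\nu}$, and
$$|u_t|\le C\min\big(\rho^{a_t},\,M\gamma^{a_t-T}\big).$$
The lower bound after a launch in Lemma 1(1) still holds for $j\le T$, because $\epsilon\le\beta^{j/2}$ there. Since $|L(\theta)-p|\theta||\le1$, it suffices to estimate $|\theta|$.

**Upper bound.** An active step and the absence following it move $\theta$ by at most $CM$ in total. As in Appendix D, an excursion above $1$ has positive momentum after at most $k+2$ such runs. From then on $\theta$ decreases, by at least $c$ at each active step, until the excursion ends.

So every excursion ends almost surely, and any excursion that starts after time zero has height at most $1+CM$. The same holds below $-1$.

**Lower bound.** Choose a small constant $c'\in(0,1)$ and then a much smaller constant $c''$. Consider a window $[t,t+n)$ with $n=\lfloor c''M^\alpha\rfloor$. For each $s$ such that $[s-k,s+T+1]$ lies in the window, let $E_s$ be the event that

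- $s$ is a launch and $G_s=T$;
- the sum of $\rho^{a_i}$ over the window outside $[s,s+T]$ is at most $c'M$.

The first requirement has probability $p^2q^kM^{-\alpha}$. Conditional on it, each age in the second requirement satisfies $\mathbb P(a_i\ge j)\le q^{j-k}$. The proof of Lemma 1(3) then shows that the second has conditional probability at least $1/2$.

The events $E_s$ are disjoint because $c'<1$. For small $\epsilon$ there are at least $n/2$ of them, so their union has probability at least $c$. On the union,
$$|\theta_{t+n}-\theta_t|\ge cM-Cc'M\ge cM/2.$$
Hence $\mathbb E|\theta_t|+\mathbb E|\theta_{t+n}|\ge cM$ for every $t$. Averaging over $t$ completes the proof. ∎
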